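# Thompson sampling can have nearly linear regret (on a fixed action set)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Thompson sampling does not enjoy $\sqrt n$ frequentist regret in linear bandits with a fixed action set. For every $\epsilon>0$ and every large enough dimension, there are a convex action set and a parameter, both in the unit ball and independent of the horizon $n$, on which its expected regret is $\Omega(n^{1-\epsilon})$. This holds with correctly specified Gaussian noise and for every prior with a bounded, continuous, positive density. The same is true under any constant posterior inflation. Such instances are dense, and a typical instance, in the sense of Baire category, has nearly linear regret at infinitely many horizons.

## 1 Introduction

Thompson sampling draws a model from the posterior and plays the action that is best for that model (Thompson, 1933). In $d$-dimensional linear bandits its Bayesian regret is $\widetilde O(d\sqrt n)$ on every action set. General frequentist guarantees, however, apply only to modified algorithms, most often with an inflated posterior.

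Abeille, Janz and Pike-Burke (2025) proved that no modification is needed on smooth and strongly convex action sets, and asked which other action sets allow the optimal rate. One might hope that all of them do. The known counterexamples change the action set between rounds or pit the truth against the prior, and they concern horizons bounded in terms of the dimension. With a fixed action set and a fixed parameter, the influence of the prior should fade and leave $\sqrt n$ regret. Gopalan (2026) poses the question explicitly: does ordinary Thompson sampling have $\widetilde O(d\sqrt n)$ expected regret on arbitrary fixed action sets?

We answer in the negative, and the failure is in the exponent of $n$. No bound of the form $Cn^{0.99}$ holds in general, even if $C$ may depend arbitrarily on the dimension, the action set, the parameter and the prior. Moreover, in high dimension, the convex action sets on which Thompson sampling has $\sqrt n$ regret for every parameter form a meagre set. The cause is that a fixed action set can make the algorithm choose its measurements so that pure noise keeps confirming a false model.

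## 2 Related work

Russo and Van Roy (2014) and Zhu, Duchi and Van Roy (2026) bound the Bayesian regret of linear Thompson sampling. Agrawal and Goyal (2013) and Abeille and Lazaric (2017) obtain $\widetilde O(d^{3/2}\sqrt n)$ frequentist regret by inflating the posterior variance by a factor of order $d\log n$. Abeille et al. (2025) obtain $O(d\sqrt n\log n)$ without inflation, under two-sided curvature bounds. Gopalan (2026) obtains $O(d\sqrt n)$ on every fixed action set with a different algorithm, which freezes the sampling mean during each stage and discards the data between stages.

The closest lower bounds are those of Hamidi and Bayati (2020); see also Zhang (2022). Hamidi and Bayati show linear regret for $n\le e^{\Omega(d)}$ in two examples. The first has changing action sets, and the second has three fixed actions and a parameter of norm $\Theta(\sqrt d)$ drawn from a shifted prior. Neither constrains the growth of regret in a fixed dimension. Like their first example, ours adds up small biases from many coordinates.

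We use several older ideas. Lai and Wei (1982) showed that least squares can be inconsistent when covariates are tailored to past noise, and Khamaru et al. (2021) and Lattimore (2023) give quantitative lower bounds of this kind. There the covariates are chosen by the designer of the example, whereas here Thompson sampling must choose them itself. Changing measure to a parameter under which the best action looks poor is how Fan and Glynn (2021) study regret tails, in the tradition of Lai and Robbins (1985). We sum such bounds over a tree of parameters, built from pulse-position codes because these are efficient at low rates (Verdú, 1990). Our category statement is modelled on that of Freedman (1965) for nonparametric Bayes estimates.

## 3 Problem setting, notation and basic definitions

An *instance* is a pair $(\mathcal X,\theta_\star)$, where $\mathcal X$ is a nonempty compact convex subset of the Euclidean unit ball $\mathbb B^d$ and $\theta_\star\in\mathbb B^d$. In round $t$ the learner plays $X_t\in\mathcal X$ and observes $Y_t$, equal to $\langle X_t,\theta_\star\rangle$ plus independent standard Gaussian noise. The regret is
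$$R_n=\sum_{t=1}^n\Big(\max_{x\in\mathcal X}\langle x,\theta_\star\rangle-\langle X_t,\theta_\star\rangle\Big).$$

**Probabilistic formalism.** We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the law of the interaction and its expectation when the true parameter is $\theta\in\mathbb R^d$. The history includes the learner's random draws. The standard Gaussian upper tail is $\bar\Phi$.

**Least squares.** We write $V_t=\sum_{s\le t}X_sX_s^{\mathsf T}$ and, when this matrix is invertible, $\hat\theta_t=V_t^{-1}\sum_{s\le t}Y_sX_s$. For positive-definite $B$, $\|x\|_B^2=\langle x,Bx\rangle$.

**Typical instances.** With the Hausdorff metric on action sets, the instances form a compact metric space. A subset is *residual* if it contains a countable intersection of dense open sets, and *meagre* if its complement is residual. Residual sets are dense.

## 4 A frequentist regret lower bound for Thompson sampling in linear bandits

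### 4.1 Thompson sampling: definition and assumptions

Given a prior density $f$ and an inflation factor $\tau>0$, Thompson sampling draws $\theta_t$ from
$$\pi_{t-1}(d\theta)\propto f(\theta)\exp\Big(-\frac1{2\tau}\sum_{s<t}(Y_s-\langle X_s,\theta\rangle)^2\Big)d\theta$$
and plays the maximiser $X_t$ of $\langle x,\theta_t\rangle$ over $\mathcal X$, which is almost surely unique.

**Assumption 1.** The density $f$ is bounded, continuous and strictly positive on $\mathbb R^d$.

For $\tau=1$ this is exact posterior sampling with the correct likelihood. For the prior $\mathcal N(0,\tau I/\lambda)$ it is the algorithm of Abeille et al. (2025) with regularisation $\lambda$ and perturbations $\mathcal N(0,\tau I)$.

### 4.2 Main result and discussion

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ and $\tau>0$ there is a $d_0$ such that, for every $d\ge d_0$, a dense set of instances $(\mathcal X,\theta_\star)$ has the following property. For every prior satisfying Assumption 1 there is a $c>0$ such that, for all sufficiently large $n$, Thompson sampling satisfies*
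$$\mathbb P_{\theta_\star}(R_n\ge cn)\ge cn^{-\epsilon},\qquad\text{and hence}\qquad\mathbb E_{\theta_\star}R_n\ge c^2n^{1-\epsilon}.$$

Call $\limsup_n\log(\mathbb E_{\theta_\star}R_n)/\log n$ the *regret exponent* of an instance.

**Corollary 3.** *Fix $\epsilon$, $\tau$, $d\ge d_0$ and a prior as in Theorem 2. The instances with regret exponent at least $1-\epsilon$ form a residual set. Moreover, there is a residual set of action sets, each strictly convex with $C^1$ boundary, on which the exponent is at least $1-\epsilon$ for a residual set of parameters.*

Both results are proved in Section 5, with the calculations in the appendices.

**On curvature.** The action sets in Corollary 3 are dense, so some are arbitrarily close to the Euclidean ball. The quantitative curvature bounds of Abeille et al. (2025) therefore cannot be replaced by smoothness and strict convexity alone.

**On Bayesian regret.** Take $\tau=1$ and a centred Gaussian prior. For any fixed action set the Bayesian regret is $\widetilde O(\sqrt n)$ (Zhu et al., 2026). Hence, for each $s>0$, the sum $\sum_i2^{-i(1/2+s)}\mathbb E_\theta R_{2^i}$ has a finite prior mean. Since $R_n$ is nondecreasing, the exponent is at most $1/2$ for Lebesgue-almost every parameter. On a typical action set, then, Thompson sampling succeeds on a set of parameters of full measure and fails on a residual one.

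**On inflation.** It matters that $\tau$ is constant. Suppose that the Gaussian sampler uses $\tau_t\to\infty$ with $\tau_t=t^{o(1)}$. On the usual confidence event, its probability of optimism is at least $\bar\Phi(O(\sqrt{d\log(n)/\tau_t}))$, which is $n^{-o(1)}$ for $\sqrt n\le t\le n$. The optimism-based analyses then give exponent at most $1/2$.

**Our proof techniques.** The action set is a sum of line segments, which we call switches. Each switch has a *location*, which determines the samples that turn it on, and a *centre*, which determines what is learned when it is used. An offset in its true reward lets us choose the two separately. We arrange the switches along a tree so that the algorithm always measures around the branch nearest to its current estimate.

Each choice of branches defines a *decoy* parameter. If the decoy is true, the algorithm gains about $\kappa/2$ nats of evidence against $\theta_\star$ per level of the tree, for a constant $\kappa$ defined below. This is enough to stop it from trying the segment that is valuable under $\theta_\star$. If $\theta_\star$ is true, noise imitates a given decoy for one more level with probability about $e^{-\kappa/2}$. But there are nearly $e^{\kappa/2}$ ways to continue at each level, and the algorithm follows whichever one the noise suggests. The two exponentials almost cancel.

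**Limitations.** The dimension $d_0$ and the horizon at which the bound starts are extremely large, and we have not tried to optimise them. The theorem determines which guarantees can be proved; it does not predict failure at practical scales.

## 5 Proof of main result

Fix $\epsilon$ and $\tau$. Put $\gamma=\epsilon/(10^6(1+\tau))$ and $K=d-2$, and define $A>0$ by
$$\log K=(1-4\gamma)A^2/2 .$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $A\to\infty$, with constants depending only on $\epsilon$ and $\tau$. We choose $d_0$ so that $A$ is large. Set
$$T=\frac{A^8}{2\tau},\qquad m=\lceil10^4A^6\rceil,\qquad\kappa=mA^2,\qquad\zeta=e^{-A^{5/2}},$$
and, for $j\ge1$,
$$\Delta_j=A^{-2j},\qquad a_j=A^{-2j-1},\qquad N_j=A^{4j+8}.$$
These satisfy
$$\Delta_j^2N_j=2\tau T,\qquad a_{j+1}^2N_j=A^2,\qquad2\cdot10^4\,\tau T\le\kappa\le3\cdot10^4\,\tau T.\tag{1}$$

### 5.1 Constructing the action set

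Let $P$ be a polytope in the interior of $\mathbb B^d$. Let $\theta_\star\in\mathbb B^d$ have a unique maximiser $x_P$ over $P$, with $\mu=\langle x_P,\theta_\star\rangle\ne0$. Such pairs $(P,\theta_\star)$ are dense among instances.

Put $e_\alpha=x_P/\mu$, and let $e_1,\dots,e_K,e_\psi$ be a basis of $\theta_\star^\perp$. We write parameters as $\theta=(\alpha,\varphi,\psi)$, where
$$\alpha=\langle e_\alpha,\theta\rangle,\qquad\varphi_k=\langle e_k,\theta\rangle,\qquad\psi=\langle e_\psi,\theta\rangle .$$
Thus $\theta_\star=(1,0,0)$. By taking the basis vectors of $\theta_\star^\perp$ long enough, we ensure that $x_P$ is the unique maximiser over $P$ for every parameter in
$$U=\{|\alpha-1|\le\tfrac12,\ \|\varphi\|_\infty\le1,\ |\psi|\le2\}.$$

For a small $h\in(0,1]$, define times and sizes
$$t_j=\lceil h^{-2}e^{jT}\rceil,\qquad r_j^2=N_je^{T/A}/t_j .$$
Then $r_j\le h$ and $r_{j+1}/r_j\le2A^2e^{-T/2}$.

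A *node of depth $j$* is a binary string $(b_1,\dots,b_j)$, which we identify with the number $\sum_{i\le j}a_ib_i$. For every coordinate $k\le K$ and every node $\beta$ of depth $j-1$, we attach to $\beta$ two *switches of level $j$*. Their centres $c_z$ and locations $\ell_z$ are
$$(c_z,\ell_z)=\big(\beta,\ \beta+(1-\gamma)a_j-\Delta_j\big)\quad\text{and}\quad(c_z,\ell_z)=\big(\beta+a_j,\ \beta+(1-\gamma)a_j+\Delta_j\big).$$
Note that $|\ell_z|\ge\Delta_j/2$. The size of the switch is $r_z=r_j$, and the switch itself is the vector
$$z=\operatorname{sign}(\ell_z)\,r_z\tilde z,\qquad\tilde z=e_k-c_ze_\psi-(\ell_z-c_z)e_\alpha .$$
Finally, let $z_\star=h(e_\alpha-2e_\psi)$, which we do not count as a switch, and define
$$\mathcal X=P+[0,1]z_\star+\sum_z[0,1]z .$$

There are $2^jK$ switches of level $j$, so the series converges absolutely. The set $\mathcal X$ is compact and convex, and it tends to $P$ as $h\to0$. It therefore suffices to prove the lower bound for $(\mathcal X,\theta_\star)$ whenever $h$ is small enough that $\mathcal X\subset\mathbb B^d$.

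When $\theta_t\in U$, the action is almost surely
$$X_t=x_P+\mathbf 1[\langle z_\star,\theta_t\rangle>0]\,z_\star+\sum_z\mathbf 1[\langle z,\theta_t\rangle>0]\,z.\tag{2}$$
The vector $z_\star$ is left out whenever $\theta_t$ lies in
$$U'=\{|\alpha-1|\le\tfrac14,\ \|\varphi\|_\infty\le1,\ |\psi-1|\le\tfrac14\}.$$
In that case $X_t+z_\star\in\mathcal X$, so the round has regret at least $\langle z_\star,\theta_\star\rangle=h$.

### 5.2 Codes and decoy parameters

Fix the prior $f$ and a large integer $j_0$, which is chosen last. We write $\iota$ for any quantity that tends to zero as $j_0\to\infty$ with the instance and prior held fixed, uniformly over the codes, levels $j\ge j_0$ and histories considered below. We may thus take $|\iota|$ smaller than any given positive function of $A$ without affecting $d_0$.

A *code* is a sequence $b_1,b_2,\ldots\in\{0,1\}^K$ such that $b_j=0$ for $j\le j_0$ and $b_j$ has exactly $m$ ones for $j>j_0$. Put $v=\sum_ia_ib_i$ and $v^{(j)}=\sum_{i\le j}a_ib_i$. Then $0\le v_k-v_k^{(j)}\le2a_{j+1}$. By (1) and the triangle inequality,
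$$\kappa\le N_j\|v-v^{(j)}\|^2\le(1+o(1))\kappa\qquad(j\ge j_0).\tag{3}$$

Let $\bar x$ be the action (2) for the parameter $(1,v,1)$. It is $x_P$ plus the switches with $0<\ell_z<v_k$. All of these have level above $j_0$, so $\|\bar x-x_P\|=\iota$. The *decoy* of the code is
$$w=\omega\,(1,v,1),\qquad\omega=\frac{\langle\bar x,\theta_\star\rangle}{\langle\bar x,(1,v,1)\rangle}=1+\iota .$$

Given a code, we express actions in the basis
$$\bar x,\qquad u_k=e_k-v_ke_\psi\quad(1\le k\le K),\qquad e_\psi,$$
indexed by $0,1,\dots,K,\psi$. In this basis $e_\alpha$ has coordinates $(1/\mu+\iota,\iota,\dots,\iota)$. Put $\nu_s=Y_s-\langle X_s,w\rangle$ and $S_t=\sum_{s\le t}\nu_sX_s$. We write $V_{il}$ and $S_i$ for the entries of $V_t$ and $S_t$ in this basis, suppressing $t$.

The vector $w-\theta_\star$ is orthogonal to $\bar x$ and to every $u_k$, and $\langle e_\psi,w-\theta_\star\rangle=\omega$. The log-likelihood ratio of the first $t$ rounds is therefore
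$$\Lambda_t=\log\frac{d\mathbb P_w}{d\mathbb P_{\theta_\star}}=\omega S_\psi+\frac{\omega^2}2V_{\psi\psi}.\tag{4}$$

### 5.3 Tracking a decoy

**Definition 4.** A history is *$j$-good* for a code if, at time $t_j$ and for all distinct $k,l\in\{1,\dots,K\}$,
$$\tfrac12t_j\le V_{00}\le2t_j,\qquad\frac{N_j}{2A}\le V_{kk}\le\frac{2N_j}A,\qquad V_{\psi\psi}\ge\frac{\kappa j}2,$$
$$|V_{kl}|\le\zeta N_j,\qquad|V_{0k}|\le\zeta\sqrt{t_jN_j},\qquad|V_{0\psi}|\le\sqrt{t_j},\qquad|V_{k\psi}|\le A\sqrt{N_j},$$
$$|S_0|\le T\sqrt{V_{00}},\qquad|S_k|\le A\sqrt{V_{kk}},\qquad|S_\psi|\le jA\sqrt\kappa .$$

The next three lemmas say that good histories occur, persist and identify the code. We call the rounds $t_j<t\le t_{j+1}$ *epoch $j$*.

**Lemma 5 (Initialisation).** *There are $c_0,C_0>0$ such that, for every code, with $\mathbb P_w$-probability at least $c_0$ the history is $j_0$-good and $\Lambda_{t_{j_0}}\le C_0$.*

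**Lemma 6 (Tracking).** *Let $j\ge j_0$. Given any $j$-good history, the following hold together with conditional $\mathbb P_w$-probability at least $1/2$:*

1. *the history is $(j+1)$-good;*
2. *$\theta_t\in U'$ throughout epoch $j$;*
3. *$\Lambda_{t_{j+1}}-\Lambda_{t_j}\le(1+3\gamma)\kappa/2$.*

**Lemma 7 (Decoding).** *For $j\ge j_0$, no history is $j$-good for two codes that differ in $(b_1,\dots,b_j)$.*

Lemmas 5, 6 and 7 are proved in Appendices D, C and B respectively.

### 5.4 Putting everything together

*Proof of Theorem 2.* Let $n\ge2t_{j_0}$, and choose $J$ with $t_{J-1}<n\le t_J$. For each of the $\binom Km^{J-j_0}$ choices of $(b_{j_0+1},\dots,b_J)$, fix one code $b$ extending it. Let $E_b$ be the event that the conclusion of Lemma 5 holds and those of Lemma 6 hold for $j_0\le j<J$.

This event is determined by the first $t_J$ rounds, and $\mathbb P_w(E_b)\ge c_02^{-(J-j_0)}$. Changing measure,
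$$\mathbb P_{\theta_\star}(E_b)=\mathbb E_w\big[e^{-\Lambda_{t_J}}\mathbf 1_{E_b}\big]\ge c_0e^{-C_0}\Big(\tfrac12e^{-(1+3\gamma)\kappa/2}\Big)^{J-j_0}.$$
By Lemma 7 the events $E_b$ are disjoint. Also $\log\binom Km\ge m\log(K/m)\ge(1-5\gamma)\kappa/2$. Hence
$$\mathbb P_{\theta_\star}\Big(\bigcup_bE_b\Big)\ge c_0e^{-C_0}e^{-5\gamma\kappa J}\ge c_0e^{-C_0}e^{-\epsilon TJ}\ge c_0e^{-C_0-\epsilon T}n^{-\epsilon},$$
where we used (1), the choice of $\gamma$, and $e^{(J-1)T}\le n$. On this union $\theta_t\in U'$ for all $t_{j_0}<t\le n$, so $R_n\ge hn/2$. ∎

*Proof of Corollary 3.* For fixed $n$, the expected regret is a continuous function of the instance. Indeed, along a convergent sequence of instances, the maximisers are unique and converge for almost every $\theta$. So the joint density of $(\theta_t,Y_t)_{t\le n}$ and the bounded function $R_n$ converge almost everywhere, and Scheffé's lemma applies.

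It follows that, for each $N$, the instances with $\mathbb E_{\theta_\star}R_n>n^{1-\epsilon-1/N}$ for some $n\ge N$ form an open set. This set is dense by Theorem 2. Intersecting over $N$ proves the first claim.

The second claim follows from two classical facts. A residual subset of a product of compact metric spaces has residual sections over a residual set of first coordinates (the Kuratowski–Ulam theorem; Oxtoby, 1980). And the strictly convex bodies with $C^1$ boundary are residual among convex bodies (Klee, 1959). The latter applies here because the bodies contained in the open unit ball form a dense open set of action sets. ∎

## 6 Conclusion

A fixed action set, a bounded parameter, the correct likelihood and a regular prior do not together guarantee any dimension-free regret exponent below one for Thompson sampling. A general $\sqrt n$ guarantee must restrict the geometry, exclude some parameters, or change the algorithm by more than a constant inflation.

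We do not know the smallest dimension in which the exponent can exceed $1/2$. Nor do we know whether some fixed instance has exactly linear expected regret. Our proof discards the histories in which the noise points ambiguously between branches, which is the main source of the factor $n^{-\epsilon}$.

## Appendix A. Some standard results

The following is the one-dimensional case of Theorem 1 of Abbasi-Yadkori et al. (2011).

**Lemma 8.** *Let $x_s$ be real random variables, and let $\nu_s$ be standard Gaussian given $x_s$ and the past. For $\lambda,y>0$, with probability at least $1-e^{-y}$, for all $t$,*
$$\Big(\sum_{s\le t}\nu_sx_s\Big)^2\le\Big(\lambda+\sum_{s\le t}x_s^2\Big)\Big(2y+\log\Big(1+\frac1\lambda\sum_{s\le t}x_s^2\Big)\Big).$$

We use the Gaussian tail bound $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, the relation $\log\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$, and
$$\bar\Phi(y)\le e^{-(y^2-x^2)/2}\,\bar\Phi(x)\qquad(y\ge x\ge0).\tag{5}$$
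If $G,G'$ are jointly Gaussian and standard, with correlation at most $1/4$ in absolute value, then for all large $x,y$,
$$\mathbb P(G>x,\,G'>y)\le e^{-2(x^2+y^2)/5}\le e^{-(x^2+y^2)/10}\sqrt{\bar\Phi(x)\bar\Phi(y)}.\tag{6}$$
The first inequality is the tail bound for $xG+yG'$, whose variance is at most $\frac54(x^2+y^2)$.

## Appendix B. The posterior during an epoch

Fix a code, a level $j\ge j_0$ and a $j$-good history. We write $V^-$ and $S^-$ for the values at time $t_j$. Sums over rounds start at $t_j+1$.

### B.1 Classifying the switches

A switch in coordinate $k$ *branches at $i$* if it is attached to the node $v_k^{(i-1)}$, to the sibling of the node $v_k^{(i)}$, or to a descendant of that sibling. Every switch branches at exactly one $i$. From the definitions, the switches that branch at $i$ have total size at most $3r_i$ in each coordinate, and they satisfy
$$|v_k-\ell_z|\ge a_i/2,\qquad|v_k-c_z|\le2a_i,\qquad|\ell_z-c_z|\le2\Delta_i.\tag{7}$$

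In each coordinate we distinguish four classes.

- The *old* switches branch at some $i<j$.
- The two *main* switches are $z_{k,j}$ and $z_{k,j+1}$, where $z_{k,i}$ is attached to $v_k^{(i-1)}$ and has centre $v_k^{(i)}$.
- The four *rivals* are the remaining switches of levels $j$ and $j+1$. Two share a node with a main switch, and two are attached to the sibling of $v_k^{(j)}$.
- The *young* switches are all the others. They have level at least $j+2$ and total size at most $9r_{j+2}$.

Write $\tilde z=z^\circ-(\ell_z-c_z)e_\alpha$, where $z^\circ=u_k+(v_k-c_z)e_\psi$. For a vector with coordinates $(x_0,\dots,x_K,x_\psi)$, let
$$|x|^2=x_0^2/t_j+\sum_{k=1}^Kx_k^2/N_j+x_\psi^2 .$$
Then $|e_\alpha|=\iota$. By (7), an old switch branching at $i$ has $|\tilde z|\le3a_i$. Every other switch has $|z^\circ|,|\tilde z|\le3a_j=3A^3/\sqrt{N_j}$.

Let $\chi_s(z)=\mathbf 1[\langle z,\theta_s\rangle>0]-\mathbf 1[\langle z,w\rangle>0]$, and say that $z$ *flips* in round $s$ if $\chi_s(z)\ne0$. Define
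$$q_s=\sum_{z\text{ main}}\chi_s(z)\operatorname{sign}(\ell_z)r_zz^\circ,\qquad y_s=\sum_z\chi_s(z)z-q_s,\qquad n_t(z)=r_z^2\sum_{s\le t}|\chi_s(z)|.$$
By (2), $X_s=\bar x+q_s+y_s$ whenever $\theta_s\in U'$. We collect the unwanted contributions in
$$W_t=\sum_{s\le t}\Big(|y_s|^2+\sum_{z\ne z'\text{ main}}\frac{r_zr_{z'}|\chi_s(z)\chi_s(z')|}{N_j}+\sum_{z\text{ main}}\frac{r_z|\chi_s(z)|}{\sqrt{sN_j}}\Big).$$

Put $t'=\lceil t_je^{(1-\gamma/4)T}\rceil$. Let $\rho_k=1-2\gamma$ if $b_{j+1,k}=0$, and $\rho_k=\gamma/2$ otherwise. At each time $t$ in the epoch we monitor four conditions, each required for all $1\le k\le K$.

- **(a)** $\theta_t\in U'$ and $W_t\le\zeta^4$.
- **(b)** $n_t(z_{k,j})\le(1+\gamma)N_j$ and $n_t(z_{k,j+1})\le3N_{j+1}/(2A)$.
- **(c)** $V_{kk}\ge(1-\gamma/2)N_j$ if $t=t'$, and $V_{kk}\ge N_{j+1}/(2A)$ if $t=t_{j+1}$.
- **(d)** $|S_0-S_0^-|\le\frac T2\sqrt{V_{00}}$, $\ |S_k-S_k^-|\le\rho_kA\sqrt{V_{kk}}$, and $|S_\psi-S_\psi^-|\le A\sqrt\kappa$.

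The claims below include the case $t=t_j$, where their hypotheses are vacuous.

### B.2 The design matrix and the estimate

**Claim 9.** *Suppose that (a) and (b) hold up to time $t$. Put $D_0=\sqrt t$, $D_k=\sqrt{N_j}$ and $D_\psi=1$. Then*
$$V_t=V^-+(t-t_j)\bar x\bar x^{\mathsf T}+\sum_{z\text{ main}}n_t(z)z^\circ z^{\circ\mathsf T}+E,\qquad|E_{il}|\le\zeta D_iD_l.\tag{8}$$
*Consequently $|V_{il}|\le2\zeta D_iD_l$ for distinct $i,l\in\{0,\dots,K\}$, and*
$$t/3\le V_{00}\le3t,\qquad\max\Big\{\frac{N_j}{2A},\,n_t(z_{k,j}),\,n_t(z_{k,j+1})\Big\}\le V_{kk}\le\frac{2N_{j+1}}A,$$
$$|V_{0\psi}|\le2\sqrt t,\qquad|V_{k\psi}|\le4\sqrt{N_{j+1}},\qquad V_{\psi\psi}-V_{\psi\psi}^-\le(1+2\gamma)\kappa .$$

*Proof.* Divide coordinate $i$ by $D_i$. The resulting Euclidean norm is at most $|\cdot|$, and it gives $\bar x$ length $t^{-1/2}$. Now expand $\sum_sX_sX_s^{\mathsf T}$.

Products of distinct main switches contribute at most $9A^6W_t$ in operator norm. Products of $\bar x$ and $q_s$ contribute at most $6A^3W_t$. By (b), $\sum_s|q_s|^2\le36K^2A^{10}$, so by Cauchy–Schwarz the terms containing $y_s$ contribute at most $2(1+6KA^5)\sqrt{W_t}+W_t$. As $W_t\le\zeta^4$ and $K\le e^{A^2/2}$, the total is at most $\zeta$.

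This proves (8). The consequences follow entry by entry from Definition 4, (b), the bound $v_k-v_k^{(i)}\le2a_{i+1}$, and (3). ∎

Let $\xi_0,\dots,\xi_K,\xi_\psi$ be the inner products of $\hat\theta_t-w$ with the basis vectors. They solve $V\xi=S$.

**Claim 10.** *Suppose that (a)–(d) hold up to time $t$. Then $V_t$ is invertible and, for $1\le k,l\le K$,*
$$\xi_k=\frac{S_k}{V_{kk}}+\frac{o(1)}{\sqrt{V_{kk}}}=O(\sqrt A)\,a_{j+1},\qquad\langle u_k,V_t^{-1}u_l\rangle=\frac{\mathbf 1[k=l]+o(1)}{\sqrt{V_{kk}V_{ll}}},$$
$$\xi_\psi=O(A^{-3}),\qquad\|e_\psi\|^2_{V_t^{-1}}\le\frac3{\kappa j},\qquad|\langle e_\alpha,\hat\theta_t-w\rangle|+\sqrt j\,\|e_\alpha\|_{V_t^{-1}}=\iota .$$

*Proof.* For $0\le i\le K$, divide $S_i$ and row and column $i$ of $V$ by $\sqrt{V_{ii}}$. This gives
$$\begin{pmatrix}F&g\\g^{\mathsf T}&V_{\psi\psi}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\bar s\\S_\psi\end{pmatrix}.$$
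By Claim 9, $\|F-I\|_{\rm op}=O(KA\zeta)$ and $\|g\|_\infty=O(A^{5/2})$. By (d) and Definition 4, $|\bar s_0|\le2T$, $|\bar s_k|\le2A$ and $|S_\psi|\le(j+1)A\sqrt\kappa$.

Both $g^{\mathsf T}F^{-1}g$ and $g^{\mathsf T}F^{-1}\bar s$ are bounded in terms of $A$, while $V_{\psi\psi}\ge\kappa j/2$. For large $j_0$, the Schur complement $H=V_{\psi\psi}-g^{\mathsf T}F^{-1}g$ is thus at least $\kappa j/3$. This gives $\|e_\psi\|^2_{V_t^{-1}}=1/H\le3/(\kappa j)$ and
$$\xi_\psi=(S_\psi-g^{\mathsf T}F^{-1}\bar s)/H=O(A/\sqrt\kappa)=O(A^{-3}).$$

Next, $(\sqrt{V_{ii}}\,\xi_i)_{i\le K}=F^{-1}(\bar s-g\xi_\psi)$, whose entries are $\bar s_i+o(1)$. The bound on $\xi_k$ follows from $V_{kk}\ge N_j/(2A)$ and (1). The upper-left block of the inverse matrix is $F^{-1}+F^{-1}gg^{\mathsf T}F^{-1}/H$, which is within $o(1)$ of $I$.

Finally, the errors and the $V_t^{-1}$-norms associated with $\bar x,u_1,\dots,u_K$ decay geometrically in $j$. The vector $e_\alpha$ has bounded coordinates and $\psi$-coordinate $\iota$. This gives the last statement. ∎

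*Proof of Lemma 7.* Write $\hat\theta_{t_j}=(\hat\alpha,\hat\varphi,\hat\psi)$, which does not depend on the code. Claim 10 at $t=t_j$ gives $\hat\varphi_k/\hat\psi=v_k+\xi_k/\hat\psi=v_k+o(a_j)$. Two codes that differ in $(b_1,\dots,b_j)$ have $|v_k-v_k'|\ge a_j/2$ for some $k$, so they cannot both satisfy this. ∎

### B.3 Flip probabilities

Call a quantity *negligible* if it is at most $e^{-cA^3}$ for some $c>0$ depending only on $\epsilon$ and $\tau$. Multiplication by fixed powers of $K$ and $A$ preserves this property.

**Claim 11.** *Suppose that (a)–(d) hold up to time $t<t_{j+1}$. Let $p(z)$ be the conditional probability that $z$ flips in round $t+1$.*

1. *For $i\in\{j,j+1\}$, $p(z_{k,i})=\exp(-(1+o(1))TV_{kk}/N_i)$. In particular, it is negligible.*
2. *Main switches $z,z'$ in different coordinates flip together with probability at most a negligible multiple of $\sqrt{p(z)p(z')}$.*
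3. *If $z$ is a rival of level $i$ in coordinate $k$, then $p(z)/p(z_{k,i})$ is negligible, provided that $i=j$ or $t\ge t'$.*
4. *If $z$ is old and branches at $i$, then $p(z)\le2e^{-6T(j-i)}$. Also $\pi_t(\mathbb R^d\setminus U')\le2e^{-6Tj}$.*

*Proof.* We first prove these statements for $Q=\mathcal N(\hat\theta_t,\tau V_t^{-1})$ in place of $\pi_t$. For every switch,
$$\langle\tilde z,\hat\theta_t\rangle=\omega(v_k-\ell_z)+\xi_k+(v_k-c_z)\xi_\psi-(\ell_z-c_z)\langle e_\alpha,\hat\theta_t-w\rangle.\tag{9}$$

*Main switches.* Let $z$ be main or a rival. By (7) and Claim 10, the right side of (9) is $v_k+\xi_k-\ell_z+o(a_{j+1})$, and $\|\tilde z-u_k\|_{V_t^{-1}}=\iota\|u_k\|_{V_t^{-1}}$. Moreover $\xi_k=o(\Delta_{j+1})$ and $|v_k-\ell_z|\ge\Delta_{j+1}/2$, so (9) has the sign of $\langle\tilde z,w\rangle$. The flip probability under $Q$ is therefore $\bar\Phi(x_z)$, where
$$x_z=\frac{|v_k+\xi_k-\ell_z|+o(a_{j+1})}{\sqrt\tau\,\|u_k\|_{V_t^{-1}}}.\tag{10}$$

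For $z=z_{k,i}$ the numerator is $(1+o(1))\Delta_i$. By (1), $x_z^2/2=(1+o(1))TV_{kk}/N_i$. Since $TV_{kk}/N_i\ge A^3/(4\tau)$, statement 1 follows. By Claim 10, main switches in different coordinates have correlation $o(1)$ under $Q$, so statement 2 follows from (6).

*Rivals.* We show that a rival of level $i$ is located at least $\gamma a_i/2$ further from $v_k+\xi_k$ than $z_{k,i}$ is. There are three cases.

The two rivals attached to the sibling of $v_k^{(j)}$ are at distance at least $a_j/3=A\Delta_{j+1}/3$, which suffices.

For the rival of level $j$, the midpoint of its location and that of $z_{k,j}$ is $v_k^{(j-1)}+(1-\gamma)a_j$. The point $v_k+\xi_k=v_k^{(j)}+o(a_j)$ lies at least $(\gamma-o(1))a_j$ from this midpoint, on the side of $z_{k,j}$.

For the rival sharing a node with $z_{k,j+1}$, we have $t\ge t'$, so (c) gives $V_{kk}\ge(1-\gamma/2)N_j$. Then $|S_k^-|=o(A\sqrt{V_{kk}})$, and (d) and Claim 10 yield
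$$|\xi_k|\le\frac{(\rho_k+o(1))\,a_{j+1}}{\sqrt{1-\gamma/2}}\le\begin{cases}(1-3\gamma/2)\,a_{j+1},&b_{j+1,k}=0,\\(2\gamma/3)\,a_{j+1},&b_{j+1,k}=1.\end{cases}$$
The midpoint is now $v_k^{(j)}+(1-\gamma)a_{j+1}$, while $v_k=v_k^{(j)}+(b_{j+1,k}+o(1))a_{j+1}$. For either value of $b_{j+1,k}$, the point $v_k+\xi_k$ lies at least $\gamma a_{j+1}/4$ from the midpoint, on the side of $z_{k,j+1}$.

By (10), the value of $x_z^2$ for the rival thus exceeds that for $z_{k,i}$ by at least $(1-o(1))\gamma a_i\Delta_iV_{kk}/\tau$. Under the proviso of statement 3, $a_i\Delta_iV_{kk}\ge A^3/2$. Now apply (5).

*Old switches.* Let $z$ branch at $i<j$. By (7) and Claim 10, (9) equals $\omega(v_k-\ell_z)+o(a_i)$. It therefore has the sign of $\langle\tilde z,w\rangle$ and modulus at least $a_i/3$. Since $a_i^2N_j=A^{4(j-i)+6}$ and $\kappa=O(A^8)$,
$$\|\tilde z\|_{V_t^{-1}}\le\sqrt{\frac{3A}{N_j}}+2a_i\sqrt{\frac3{\kappa j}}+\frac{2\Delta_i\iota}{\sqrt j}\le\frac{5a_i}{\sqrt{\kappa(j-i)}}.$$
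By (1), the flip probability under $Q$ is at most $e^{-\kappa(j-i)/(450\tau)}\le e^{-12T(j-i)}$.

Likewise, under $Q$ each of the coordinates $\alpha,\varphi_k,\psi$ has variance at most $3\tau/(\kappa j)$, and its mean is within $o(1)$ of its value at $(1,0,1)$. Thus $Q(\mathbb R^d\setminus U')\le2d\,e^{-\kappa j/(150\tau)}\le e^{-12Tj}$.

*From $Q$ to the posterior.* We have $d\pi_t/dQ=f/\int f\,dQ$. The mean of $Q$ lies in the compact set $U$, and its covariance has norm $\iota$. Assumption 1 therefore gives $\|d\pi_t/dQ-1\|_{L^2(Q)}=\iota$, and so
$$|\pi_t(B)-Q(B)|\le\iota\sqrt{Q(B)}\qquad\text{for every event }B.$$
This yields statement 4. The $Q$-probability that a main switch flips is at least $e^{-4TA^3}$, a bound independent of $j_0$. An additive error $\iota$ therefore preserves statements 1–3. ∎

## Appendix C. Proof of the tracking lemma (Lemma 6)

All probabilities are under $\mathbb P_w$, conditionally on the $j$-good history. Let $\sigma$ be the first time in the epoch at which one of (a)–(d) fails, or $t_{j+1}$ if there is none. The event $\{s\le\sigma\}$ is determined before round $s$, and on it Claim 11 applies to the flip probabilities $p_s(z)$ of that round. For a main switch, (b) and $r_z\le1$ give
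$$\mathbb E\sum_{s\le\sigma}r_z^2p_s(z)=\mathbb E\,n_\sigma(z)\le N_{j+1}=A^4N_j.\tag{11}$$
We show that the probability that some condition fails at $\sigma$ is $o(1)$.

**Condition (a).** The probability that $\theta_\sigma\notin U'$ is at most $2t_{j+1}e^{-6Tj}=\iota$. By Markov's inequality, it remains to show that $\mathbb EW_\sigma$ is negligible. We split $y_s$ into four parts and bound the expected sum of the squared norms of each.

- The $e_\alpha$-components of the main switches contribute at most $O(K^2)\Delta_j^2N_{j+1}|e_\alpha|^2=\iota$, by (11).
- The rivals contribute at most $O(KA^6)\sum_z\mathbb E\sum_{s\le\sigma}r_z^2p_s(z)/N_j$. The terms covered by Claim 11(3) have a negligible sum, by (11). The remaining terms have level $j+1$ and $s\le t'$, and for these we use
$$t'r_{j+1}^2/N_j\le2A^4e^{(1/A-\gamma/4)T}.\tag{12}$$
- The young switches contribute at most $O(K^2A^6)\,t_{j+1}r_{j+2}^2/N_j=O(K^2A^{14})e^{(1/A-1)T}$.
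- For the old switches, note that $t_{j+1}r_i^2a_i^2\le2A^6e^{3T(j-i)}$ for $i<j$. By Minkowski's inequality and Claim 11(4), they contribute at most
$$t_{j+1}\Big(\sum_{i<j}9Kr_ia_i\sqrt2\,e^{-3T(j-i)}\Big)^2=O(K^2A^6)e^{-3T}.$$

All four contributions are negligible.

Next consider pairs of main switches. For a pair in different coordinates, use Claim 11(2), the inequality $2r_zr_{z'}\sqrt{p_s(z)p_s(z')}\le r_z^2p_s(z)+r_{z'}^2p_s(z')$, and (11). A pair in the same coordinate contributes at most $(r_{j+1}/r_j)\,\mathbb En_\sigma(z_{k,j})/N_j$. Both contributions are negligible.

Finally, for each main switch, Cauchy–Schwarz gives
$$\mathbb E\sum_{s\le\sigma}\frac{r_zp_s(z)}{\sqrt{sN_j}}\le\Big(\mathbb E\sum_{s\le\sigma}\frac{r_z^2p_s(z)}{N_j}\Big)^{1/2}\Big(\mathbb E\sum_{s\le\sigma}\frac{p_s(z)}s\Big)^{1/2}.$$
This is negligible by (11), Claim 11(1) and $\sum_s1/s\le T+1$.

**Condition (b).** In rounds $s\le\sigma$ with $n_{s-1}(z_{k,j})\ge(1+\gamma/2)N_j$, Claims 9 and 11 give $p_s(z_{k,j})\le e^{-(1+\gamma/3)T}$. In expectation, these rounds add at most
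$$t_{j+1}r_j^2e^{-(1+\gamma/3)T}\le2N_je^{(1/A-\gamma/3)T}$$
to $n_\sigma(z_{k,j})$. A failure requires them to add at least $\gamma N_j/2-1$.

Similarly, once $n_{s-1}(z_{k,j+1})\ge5N_{j+1}/(4A)$, we have $p_s(z_{k,j+1})\le e^{-6T/(5A)}$. These rounds add at most $N_{j+1}e^{-T/(5A)}$ in expectation, while a failure requires at least $N_{j+1}/(4A)-1$. Markov's inequality and a union bound over $k$ give a negligible failure probability.

**Condition (c).** Suppose that it fails for $k$ at $\sigma=t'$. Since $V_{kk}$ is nondecreasing, $p_s(z_{k,j})\ge e^{-(1-\gamma/3)T}$ for every round $s\le t'$ of the epoch. Hence
$$\sum_{s\le\sigma}r_j^2p_s(z_{k,j})\ge\tfrac12N_je^{\gamma T/12}.$$
If instead it fails for $k$ at $\sigma=t_{j+1}$, then $p_s(z_{k,j+1})\ge e^{-3T/(5A)}$ throughout the epoch, and
$$\sum_{s\le\sigma}r_{j+1}^2p_s(z_{k,j+1})\ge\tfrac12N_{j+1}e^{2T/(5A)}.$$
By (11) and Markov's inequality, both events have negligible probability, even after a union bound over $k$.

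**Condition (d).** Apply Lemma 8 to each coordinate of the actions in the epoch. Take $(\lambda,y)=(V_{00}^-,A)$ for coordinate $0$, $(V_{kk}^-,\rho_k^2A^2/2-A)$ for coordinate $k$, and $(\kappa,A)$ for coordinate $\psi$. The total exceptional probability is at most
$$2e^{-A}+Ke^{A-(1-2\gamma)^2A^2/2}+me^{A-\gamma^2A^2/8}=o(1),$$
since the middle term equals $e^{A-2\gamma^2A^2}$.

If (a) and (b) hold at $\sigma$, Claim 9 bounds the logarithms in Lemma 8 by $T+2$, $\log(4A^4)$ and $2$ respectively. Outside the exceptional event, (d) then holds at $\sigma$.

**Completing the proof.** With probability at least $1/2$, conditions (a)–(d) hold throughout the epoch. On this event, conclusion 2 is part of (a). By (4), (d) and Claim 9,
$$\Lambda_{t_{j+1}}-\Lambda_{t_j}\le\omega A\sqrt\kappa+\omega^2(1+2\gamma)\kappa/2\le(1+3\gamma)\kappa/2,$$
which is conclusion 3.

It remains to check Definition 4 at time $t_{j+1}$. By (8), $V_{00}=(1+o(1))t_{j+1}$ and $|V_{0\psi}|\le\sqrt{t_j}+\zeta\sqrt{t_{j+1}}\le\sqrt{t_{j+1}}$. The bounds on $V_{kk}$, $V_{kl}$, $V_{0k}$ and $V_{k\psi}$ follow from (c), Claim 9 and $N_{j+1}=A^4N_j$.

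At time $t'$, (c), (8) and (12) give $n_{t'}(z_{k,j})\ge(1-\gamma)N_j$ for every $k$. By (8) and (3), $V_{\psi\psi}$ therefore grows by at least $(1-\gamma)\kappa-\zeta\ge\kappa/2$ over the epoch. The bounds on $S$ follow from (d), because $V_{ii}^-=o(V_{ii})$ for $0\le i\le K$. ∎

## Appendix D. Proof of the initialisation lemma (Lemma 5)

Write $j=j_0$, and use the notation of Appendix B. We first exhibit one good history, by prescribing the first $t_j$ samples independently of the code.

- For each $k$, take $\lceil N_j/(Ar_j^2)\rceil$ rounds with $\alpha=\psi=1$, $\varphi_k=-2\Delta_j$ and all other coordinates zero. The action is $x_P$ plus the switches in coordinate $k$ that have negative location and level at least $j$. The one of level $j$ is $z_{k,j}$.
- Take $\lceil\kappa j/h^2\rceil$ rounds with sample $(1,0,\frac14)$. The action is $x_P+z_\star$, because $c_z/4+\ell_z-c_z$ has the sign of $\ell_z$ for every switch.
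- In all remaining rounds take the sample $(1,0,1)$. The action is $x_P$.

The first two groups occupy a negligible fraction of the $t_j$ rounds. Each prescribed sample has a unique maximiser over $\mathcal X$.

Fix a code. In the first and third groups, write $X_s=\bar x+q_s+y_s$, with $q_s=-r_jz_{k,j}^\circ$ and $q_s=0$ respectively. Apart from the $e_\alpha$-component of $z_{k,j}$, the remainder $y_s$ is a signed sum of switches that are not old and have level above $j$. Hence
$$\sum_s|y_s|^2\le\iota+O(K^2A^6)\,t_jr_{j+1}^2/N_j,\qquad t_j^{-1/2}\sum_s|q_s|=O(KA^2)e^{-T/(2A)},$$
and both quantities are negligible. As in Claim 9, these rounds contribute
$$(1+\iota)\,t_j\bar x\bar x^{\mathsf T}+(1+\iota)\frac{N_j}A\sum_kz_{k,j}^\circ z_{k,j}^{\circ\mathsf T}$$
to $V_{t_j}$, up to a negligible multiple of $D_iD_l$ in entry $(i,l)$.

The action in the second group has bounded coordinates and $\psi$-coordinate $-2h+\iota$. That group adds at least $\kappa j$ to $V_{\psi\psi}$, and $\iota D_iD_l$ to every other entry. Since $v_k\le2a_{j+1}$, all the conditions on $V$ in Definition 4 hold, with a margin that is uniform over codes. If the noises $\nu_s$ vanish, then $S=0$ as well.

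The maximiser over a compact set is continuous at any parameter where it is unique, and the changes of basis are bounded uniformly over codes. So there is an $\eta>0$, independent of the code, such that the history is $j_0$-good whenever every sample is within $\eta$ of its prescribed value and every $|\nu_s|\le\eta$.

Along such histories the rewards are uniformly bounded. By Assumption 1, the posterior densities are then uniformly bounded below near the prescribed samples. As there are only $t_{j_0}$ rounds, this event has $\mathbb P_w$-probability at least some $c_0>0$, and on it (4) is at most some $C_0$. Neither constant depends on the code. ∎
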